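# Resource Allocation for Containing Epidemics from Contact Data without Time Stamps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to contain an SIS epidemic on an undirected temporal network when the data give only the matrix $W$ of total contact durations in each window of length $h$. For common transmission and recovery rates $\beta$ and $\delta$, we determine the worst-case threshold exactly. It is $\operatorname{gd}(\delta h)$, where $\operatorname{gd}$ is the Gudermannian function. If $\beta\rho(W)$ stays below this value by a fixed margin, the epidemic dies out in logarithmic time, however the contacts are ordered. Any larger bound admits networks on which it survives for exponential time. We extend the guarantee to node-dependent rates and obtain a convex program for resource allocation. When all windows have the same totals, a decay rate $\gamma$ certified by the standard linear bound for one ordering holds for every ordering, once the transmission rates are reduced by fractions of order $h^2(\delta_i-\gamma)^2$. A main tool is a sharp matrix inequality: if the sum of symmetric nonnegative matrices has spectral radius $r<\pi/2$, then the product of their exponentials has norm at most $\sec r+\tan r$.

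## I. INTRODUCTION

Convex optimization is a standard tool for distributing vaccines and treatments over a contact network. Preciado et al. [2] treated static networks, and later work covers stochastic models of temporal networks [3] and known switching sequences [4]. Ogura and Harada [1] showed that a recorded temporal network can be used directly, because a linear upper bound on the infection probabilities is log-log convex in suitable variables. On data from a school, their allocation guarantees an infection measure of $1.17$, against $19.5$ for an allocation designed on the time-aggregated network. Their comparison raises two questions. What can be guaranteed from aggregated data alone? How much can the time stamps be worth?

The effect of aggregation on the epidemic threshold has been studied from several directions. Speidel et al. [5] conjectured that aggregation never overestimates the growth rate of the linearized dynamics. Inequalities in that direction are known from the monotonicity of principal eigenvalues in the frequency [6], [7]. A safety guarantee needs the opposite direction. Here the available results include equality under a commutation condition [8], numerical studies [9], error estimates by commutators [5], [10], and expansions for fast switching [11]. These, like stability conditions on the instantaneous adjacency matrices [12], depend on the individual snapshots. An elementary bound that does not is obtained by dropping the time ordering from the Peano–Baker series, but it loses a fraction of first order in $h$. We know of no earlier sharp bound in terms of the aggregated network alone.

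In this paper we give such bounds. The static design condition of [2] becomes valid for every ordering of the contacts when the recovery margin $L$ of each node per window is replaced by $\tanh L$. The larger function $\operatorname{gd}L$ suffices if the nodes share a recovery rate, and it suffices for the asymptotic decay rate if the ordering repeats in every window. Each function is optimal in its setting, in the worst case over networks, even for the exact stochastic process. Both are concave, so the allocation problem remains convex. Both equal $L-O(L^3)$, so time stamps have only a second-order value for the certified decay rate when all windows have the same totals.

Section II describes the model and the problem. Section III states the results, and Section IV proves them. Section V evaluates the constants.

### A. Mathematical Preliminaries

Inequalities between vectors or matrices are entry-wise, and "nonnegative" has this meaning throughout. We write $\rho(\cdot)$ for the spectral radius and $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. Scalar functions act on diagonal matrices through their diagonal entries.

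We use three facts from Perron–Frobenius theory about a square matrix $X\ge0$. The number $\rho(X)$ is an eigenvalue with a nonnegative eigenvector. For every $v>0$ we have $\rho(X)\le\max_i (Xv)_i/v_i$. If $Xv\ge v$ for a nonzero $v\ge0$, then $\rho(X)\ge1$.

The Gudermannian function is
$$\operatorname{gd}L=\int_0^L\operatorname{sech}s\,ds=\arctan e^{L}-\arctan e^{-L}.$$
It tends to $\pi/2$ as $L\to\infty$ and satisfies
$$\sin(\operatorname{gd}L)=\tanh L,\qquad \sec(\operatorname{gd}L)+\tan(\operatorname{gd}L)=e^L. \tag{1}$$
Both $\operatorname{gd}$ and $\tanh$ are concave and strictly increasing on $[0,\infty)$, where $\tanh L\le\operatorname{gd}L\le L$.

## II. PROBLEM SETTING

We recall the model of [1] and then remove the time stamps from its allocation problem.

### A. SIS Model and Its Linear Bound

A *temporal network* is an undirected graph on $n$ nodes whose adjacency matrix $A(t)$ is piecewise constant and right-continuous, with finitely many changes in bounded time intervals. In the susceptible–infected–susceptible (SIS) model, an infected node $i$ recovers at rate $\delta_i>0$. A susceptible node $i$ is infected at rate $\beta_i>0$ by each infected current neighbor.

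Let $p_i(t)$ be the probability that node $i$ is infected at time $t$, and put $B=\operatorname{diag}(\beta_i)$ and $D=\operatorname{diag}(\delta_i)$. Since $dp/dt\le(BA(t)-D)p$, we have $p(t)\le\bar p(t)$ [1, Lemma IV.1], where
$$\frac{d\bar p}{dt}=(BA(t)-D)\bar p,\qquad \bar p(0)=p(0). \tag{2}$$

Fix a window length $h>0$ and a horizon $T=Kh$. Let $\Phi_k$ be the transition matrix of (2) over the window $[(k-1)h,kh]$, and let $\Phi=\Phi_K\cdots\Phi_1$. We measure these matrices by $\|X\|_B=\|B^{-1/2}XB^{1/2}\|$.

### B. Problem Formulation

The *record* of a temporal network is the list of matrices
$$W_k=\int_{(k-1)h}^{kh}A(t)\,dt,\qquad k=1,\dots,K.$$
Any temporal network with a given record is a *realization* of it. Realizations may differ in the order, overlap, and fragmentation of the contacts within each window. A record is *stationary* if all $W_k$ equal one matrix $W$. A realization is *periodic* if $A(t+h)=A(t)$.

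As in [1], the rates are chosen in intervals
$$0<\underline\beta_i\le\beta_i\le\bar\beta_i,\qquad 0<\underline\delta_i\le\delta_i\le\bar\delta_i \tag{3}$$
at a cost $R(\beta,\delta)$. We use the performance measure $J(p)=w^\top p(T)$, where $w\ge0$ and $p(0)$ are nonzero.

**Problem II.1.** Given a record, $p(0)$, and positive numbers $\bar J$ and $\bar R$, find rates satisfying (3) and $R(\beta,\delta)\le\bar R$ such that $J(p)\le\bar J$ for every realization.

The certificate of [1] is the inequality $J(\bar p)\le\bar J$ for one known realization. Applied directly to Problem II.1, it gives infinitely many constraints.

## III. MAIN RESULTS

Subsection III-A gives bounds that hold for all realizations and shows that they are sharp. Subsection III-B turns them into a convex program. Subsection III-C compares the resulting allocations with those that use time stamps.

### A. Decay under Arbitrary Ordering

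We begin with the underlying matrix inequality.

**Theorem III.1.** Let $r>0$, and let $S_1,\dots,S_m$ be symmetric nonnegative matrices with $\rho(S_1+\dots+S_m)\le r$. If $r<\pi/2$, then
$$\bigl\|e^{S_m}\cdots e^{S_1}\bigr\|\le\sec r+\tan r. \tag{4}$$
Over all dimensions and all such families, the supremum of $\rho(e^{S_m}\cdots e^{S_1})$ is $\sec r+\tan r$ if $r<\pi/2$, and is infinite if $r\ge\pi/2$.

For comparison, dropping the ordering in the series expansion bounds the product entry-wise by $\sum_{j\ge0}(S_1+\dots+S_m)^j$. That gives only $1/(1-r)$, and only for $r<1$.

Node-dependent rates are handled by the following condition.

**Definition III.2.** Let $\kappa\colon[0,\infty)\to[0,\infty)$ and $\gamma\in\mathbb R$. The rates $(\beta,\delta)$ satisfy $C_\kappa(W,\gamma)$ if $\gamma\le\min_i\delta_i$ and there is a vector $v>0$ with
$$\beta_i(Wv)_i\le\kappa\bigl(h(\delta_i-\gamma)\bigr)v_i,\qquad i=1,\dots,n. \tag{5}$$

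For $\kappa(L)=L$, this is the condition of [2] for decay at rate $\gamma$ on the static network $W/h$. We denote that case by $C_{\mathrm{id}}$.

**Theorem III.3.** The following hold for every realization and every window $k$.

- (a) $C_{\tanh}(W_k,\gamma)$ implies $\|\Phi_k\|_B\le e^{-\gamma h}$.
- (b) $C_{\operatorname{gd}}(W_k,\gamma)$ implies $\rho(\Phi_k)\le e^{-\gamma h}$.
- (c) If $\delta_1=\dots=\delta_n$, then $C_{\operatorname{gd}}(W_k,\gamma)$ implies $\|\Phi_k\|_B\le e^{-\gamma h}$.

The bounds (a) and (c) can be multiplied across windows with different orderings. The bound (b) controls periodic realizations, for which $\Phi=\Phi_1^K$.

In particular, suppose that all nodes have the rates $\beta$ and $\delta$, and that $\beta\rho(W_k)\le r<\operatorname{gd}(\delta h)$ for all $k$. Then (c) applies with a $\gamma>0$ that depends only on $r$, $\delta$, and $h$. The epidemic is alive at time $kh$ with probability at most $ne^{-\gamma kh}$, so it dies out in time $O(\log n)$.

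The next theorem shows that this threshold is exact. Call a sequence of SIS models with $n\to\infty$ nodes *persistent* if there is $c>0$ such that each epidemic, started with all nodes infected, is alive at time $e^{cn}$ with probability at least $1-e^{-cn}$.

**Theorem III.4.** Fix $h>0$ and a common transmission rate $\beta>0$.

- (a) Let $\delta>0$ and $r>\operatorname{gd}(\delta h)$. There is a persistent sequence of models with common recovery rate $\delta$, on periodic networks with $\beta\rho(W)\le r$.
- (b) Suppose that $\kappa(L)/L\to1$ as $L\downarrow0$, and that $\kappa(L)>\tanh L$ for some $L>0$. For some $\epsilon>0$, there is a persistent sequence of models, with stationary records and two fixed recovery rates, that satisfy $C_{(1-\epsilon)\kappa}(W,0)$.

Thus, for node-dependent recovery rates and orderings that change between windows, $\tanh$ is the largest valid function that agrees with the static condition as $h\to0$. Both statements concern the worst case over networks. A particular record may tolerate larger transmission rates.

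### B. Convex Certificate without Time Stamps

We use the variables of [1]. Fix $\hat\delta>\max_i\bar\delta_i$ and write
$$\beta_i=e^{b_i},\qquad \delta_i=\hat\delta-e^{\tilde d_i}. \tag{6}$$
The constraints (3) then describe a box in $(b,\tilde d)$.

**Assumption III.5.** The cost $R$ is a convex function of $(b,\tilde d)$.

This holds when $R$ is a constant plus a posynomial in the $\beta_i$ and $\hat\delta-\delta_i$, as in [1].

**Theorem III.6.** Under Assumption III.5, the following feasibility problem in $b,\tilde d,u^1,\dots,u^K\in\mathbb R^n$ and $\gamma_1,\dots,\gamma_K\in\mathbb R$ is convex. It consists of (3), the budget constraint $R\le\bar R$, and
$$e^{\tilde d_i}+\gamma_k\le\hat\delta\qquad\text{for all } i,k, \tag{7a}$$
$$\sum_j (W_k)_{ij}\,e^{b_i+u^k_j-u^k_i}\le\tanh\bigl(h(\hat\delta-e^{\tilde d_i}-\gamma_k)\bigr)\qquad\text{for all } i,k, \tag{7b}$$
$$\frac12\log\sum_i w_i^2e^{b_i}+\frac12\log\sum_i p_i(0)^2e^{-b_i}-h\sum_k\gamma_k\le\log\bar J. \tag{7c}$$
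Every solution gives, through (6), a solution of Problem II.1. The same is true with $\operatorname{gd}$ in place of $\tanh$ if we add the constraint $\tilde d_1=\dots=\tilde d_n$.

The $\gamma_k$ may be negative, so growth in some windows can be offset by decay in others. Minimizing $R$, or the left side of (7c), gives convex programs for performance-constrained and budget-constrained allocation.

### C. Comparison with Time-Resolved Allocations

For a stationary record, any allocation designed with time stamps can be converted into one that does not need them. Below, $\kappa(L)/L$ is read as $1$ at $L=0$.

**Theorem III.7.** Let the record be stationary. Suppose that the rates $(\beta,\delta)$ give $\rho(\Phi)\le e^{-\gamma T}$ for at least one realization. Then $L_i=h(\delta_i-\gamma)\ge0$ for all $i$. For $\kappa\in\{\tanh,\operatorname{gd}\}$, define
$$\beta_i'=\frac{\kappa(L_i)}{L_i}\,\beta_i. \tag{8}$$
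The rates $(\beta',\delta)$ satisfy $C_\kappa(W,\gamma)$. Consequently, they give

- $\|\Phi\|_{B'}\le e^{-\gamma T}$ for every realization, if $\kappa=\tanh$, or if $\kappa=\operatorname{gd}$ and the recovery rates are equal;
- $\rho(\Phi)\le e^{-\gamma T}$ for every periodic realization, if $\kappa=\operatorname{gd}$.

For each $L>0$, the factor $\operatorname{gd}(L)/L$ cannot be replaced by a larger number, even for common rates and periodic realizations.

The factors in (8) are $1-L_i^2/3+O(L_i^4)$ and $1-L_i^2/6+O(L_i^4)$, respectively. They do not depend on the size or structure of the network. For the vaccination cost $c_{1i}+c_{2i}\beta_i^{-\lambda}$ used in [1], the conversion multiplies the variable term by $(L_i/\kappa(L_i))^\lambda$. It may also require lowering $\underline\beta_i$ by the factor in (8).

The theorem extends to the finite-horizon certificate of [1], at the cost of a prefactor.

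**Corollary III.8.** Let the record be stationary, let $w,p(0)>0$, and put $a=\min_iw_ip_i(0)$. Suppose that $(\beta,\delta)$ gives $J(\bar p)\le\bar J$ for one realization. Define $\gamma$ by $e^{-\gamma T}=\bar J/a$, and define $\beta'$ by (8) with $\kappa=\tanh$. Then $(\beta',\delta)$ satisfies (7), for suitable $u^k$ and $\gamma_k$, with $\bar J$ replaced by
$$a^{-1}\,\|B'^{1/2}w\|\,\|B'^{-1/2}p(0)\|\,\bar J .$$

## IV. PROOF

We first prove the upper bounds, then construct the extremal networks, and finally treat the allocation results.

### A. Upper Bounds

Consider the system
$$\dot x=(S(t)-\Lambda)x,\qquad 0\le t\le1, \tag{9}$$
where $S(t)$ is symmetric, nonnegative, and piecewise constant, and $\Lambda=\operatorname{diag}(L_i)\ge0$. Its transition matrices $U(t,s)$ are nonnegative for $t\ge s$. Put $U=U(1,0)$ and $\bar S=\int_0^1S(t)\,dt$.

The first lemma removes the ordering by using the symmetry of $S(t)$.

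**Lemma IV.1.** Let $x\ge0$ solve (9), and let $\sigma_i\ge\max_tx_i(t)$ for each $i$. Then
$$\sum_i\int_0^1 2\sqrt{\sigma_i^2-x_i^2}\;(\dot x_i+L_ix_i)\,dt\le\sigma^\top\bar S\sigma .$$

*Proof.* Put $y_i=(\sigma_i^2-x_i^2)^{1/2}$. The Cauchy–Schwarz inequality gives $y_ix_j+x_iy_j\le\sigma_i\sigma_j$. The sum of the integrands is therefore
$$2y^\top Sx=\sum_{i,j}S_{ij}(y_ix_j+x_iy_j)\le\sigma^\top S(t)\sigma .$$
Integration completes the proof. ∎

We will choose the $\sigma_i$ so as to use the following identity. If $0<\alpha\le\omega$ and $\sigma^2=\alpha^2+\omega^2$, then
$$\int_\alpha^\omega2\sqrt{\sigma^2-\xi^2}\,d\xi=\Bigl[\xi\sqrt{\sigma^2-\xi^2}+\sigma^2\arcsin\frac\xi\sigma\Bigr]_\alpha^\omega=\sigma^2\operatorname{gd}\Bigl(\log\frac\omega\alpha\Bigr). \tag{10}$$

*Proof of inequality (4).* The product is the matrix $U$ of a system (9) with $\Lambda=0$ and $\bar S=\sum_jS_j$. Let $x(0)=\alpha>0$ and $x(1)=\omega$. Each $x_i$ is nondecreasing. Set
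$$\sigma_i^2=\alpha_i^2+\omega_i^2,\qquad \theta_i=\operatorname{gd}\bigl(\log(\omega_i/\alpha_i)\bigr)\in[0,\pi/2).$$
Lemma IV.1 and (10) give
$$\sum_i\sigma_i^2\theta_i\le\sigma^\top\bar S\sigma\le r\sum_i\sigma_i^2 .$$
By (1), $\sigma_i^2\sin\theta_i=\omega_i^2-\alpha_i^2$. The sine is concave and increasing on $[0,\pi/2]$, so Jensen's inequality yields
$$\|\omega\|^2-\|\alpha\|^2\le(\|\omega\|^2+\|\alpha\|^2)\sin r .$$
Hence
$$\frac{\|U\alpha\|^2}{\|\alpha\|^2}\le\frac{1+\sin r}{1-\sin r}=(\sec r+\tan r)^2 .$$
Since $U\ge0$, its norm is the supremum of $\|U\alpha\|/\|\alpha\|$ over $\alpha>0$. ∎

When the $L_i$ differ, $\Lambda$ cannot be factored out of $U$. The next two propositions treat this case.

**Proposition IV.2.** If all $L_i>0$ and $\rho(U)=1$, then $\rho(\operatorname{gd}(\Lambda)^{-1}\bar S)\ge1$.

*Proof.* Extend $S$ periodically. A Perron vector of $U$ gives a nonzero $1$-periodic solution $x\ge0$. Since $\dot x_i\ge-L_ix_i$, each coordinate is either identically zero or everywhere positive. In the first case, set $\sigma_i=0$.

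In the second case, let $\alpha$ and $\omega$ be the minimum and maximum of $x_i$. Set $\sigma_i^2=\alpha^2+\omega^2$, $\ell=\log(\omega/\alpha)$, and $F(\xi)=2\xi(\sigma_i^2-\xi^2)^{1/2}$. The function $F^2$ is concave in $\xi^2$ and takes equal values at $\alpha$ and $\omega$. Thus
$$F(\xi)\ge2\alpha\omega=\sigma_i^2\operatorname{sech}\ell\qquad\text{for }\alpha\le\xi\le\omega .$$

Let $I$ be a time interval of length at most one that starts at a maximum of $x_i$ and ends at a minimum. Using $L_i\ge-\dot x_i/x_i$ and (10), we obtain
$$\begin{aligned}
L_i\int_0^1\bigl(F(x_i)-2\alpha\omega\bigr)dt&\ge\int_I\bigl(F(x_i)-2\alpha\omega\bigr)\frac{-\dot x_i}{x_i}\,dt\\
&=\int_\alpha^\omega\frac{F(\xi)-2\alpha\omega}{\xi}\,d\xi=\sigma_i^2(\operatorname{gd}\ell-\ell\operatorname{sech}\ell).
\end{aligned}$$
The concave function $\operatorname{gd}$ lies below its tangent at $\ell$, so
$$L_i\int_0^1F(x_i)\,dt\ge\sigma_i^2\bigl(\operatorname{gd}\ell+(L_i-\ell)\operatorname{sech}\ell\bigr)\ge\sigma_i^2\operatorname{gd}L_i .$$

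In Lemma IV.1, the terms containing $\dot x_i$ integrate to zero by periodicity. We conclude that $\sigma^\top\bar S\sigma\ge\sigma^\top\operatorname{gd}(\Lambda)\sigma$ with $\sigma\ne0$. Hence the symmetric matrix $\operatorname{gd}(\Lambda)^{-1/2}\bar S\operatorname{gd}(\Lambda)^{-1/2}$ has an eigenvalue of at least one. ∎

**Proposition IV.3.** If all $L_i>0$ and $\|U\|=1$, then $\rho(\tanh(\Lambda)^{-1}\bar S)\ge1$.

*Proof.* Choose a nonzero $v\ge0$ with $U^\top Uv=v$. Put $x(t)=U(t,0)v$ and $y(t)=U(1,t)^\top x(1)$. Both are nonnegative, and
$$\dot y=-(S-\Lambda)y,\qquad y(0)=x(0),\qquad y(1)=x(1).$$
Define $f_i$ and $g_i$ by
$$2f_i\sinh L_i=e^{L_it}x_i-e^{-L_it}y_i,\qquad 2g_i\sinh L_i=e^{L_i(1-t)}y_i-e^{-L_i(1-t)}x_i .$$
Then $f_i(0)=g_i(1)=0$, and
$$x_i=f_ie^{L_i(1-t)}+g_ie^{-L_it},\qquad y_i=f_ie^{-L_i(1-t)}+g_ie^{L_it}. \tag{11}$$
Differentiation gives
$$\begin{aligned}
2\dot f_i\sinh L_i&=e^{L_it}(Sx)_i+e^{-L_it}(Sy)_i\ge0,\\
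-2\dot g_i\sinh L_i&=e^{L_i(1-t)}(Sy)_i+e^{-L_i(1-t)}(Sx)_i\ge0 .
\end{aligned}$$
In particular, $f,g\ge0$. Substituting (11), we get
$$\begin{aligned}
\dot f_i\sinh L_i&=\sum_jS_{ij}\Bigl[f_j\cosh\bigl(tL_i+(1-t)L_j\bigr)+g_j\cosh\bigl(t(L_i-L_j)\bigr)\Bigr],\\
-\dot g_i\sinh L_i&=\sum_jS_{ij}\Bigl[f_j\cosh\bigl((1-t)(L_i-L_j)\bigr)+g_j\cosh\bigl((1-t)L_i+tL_j\bigr)\Bigr].
\end{aligned}$$

Write $c_i=\cosh L_i\ge1$. Since $\cosh$ is log-convex, for $\tau\in[0,1]$ we have
$$\cosh\bigl(\tau L_i+(1-\tau)L_j\bigr)\le c_i^\tau c_j^{1-\tau},$$
$$\cosh\bigl(\tau(L_i-L_j)\bigr)\le\cosh(\tau L_i)\cosh(\tau L_j)\le c_i^\tau c_j^\tau .$$
Put $z_j=c_j^{1-t}f_j+c_j^tg_j$. The two bounds, applied with $\tau=t$ and $\tau=1-t$, give
$$\dot f_i\sinh L_i\le c_i^t(Sz)_i,\qquad -\dot g_i\sinh L_i\le c_i^{1-t}(Sz)_i .$$
Integrating the first inequality over $[0,t]$ and the second over $[t,1]$ yields
$$z_i(t)\le\frac1{\sinh L_i}\int_0^1c_i^{\,1-|t-s|}\bigl(S(s)z(s)\bigr)_i\,ds\le\frac{(\bar SZ)_i}{\tanh L_i},$$
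where $Z_j=\max_tz_j(t)$. Thus $Z\le\tanh(\Lambda)^{-1}\bar SZ$. The vector $Z$ is nonnegative, and it is nonzero by (11). The claim follows. ∎

*Proof of Theorem III.3.* The function $x(t)=e^{\gamma ht}B^{-1/2}\bar p((k-1+t)h)$ solves a system (9) with
$$\Lambda=h(D-\gamma I),\qquad\bar S=B^{1/2}W_kB^{1/2},\qquad U=e^{\gamma h}B^{-1/2}\Phi_kB^{1/2}.$$
Condition (5) says that $\bar Sv'\le\kappa(\Lambda)v'$ for $v'=B^{-1/2}v>0$. Both choices of $\kappa$ are strictly increasing, so
$$\rho\bigl(\kappa(\Lambda+\mu I)^{-1}\bar S\bigr)<1\qquad\text{for all }\mu>0. \tag{12}$$

Replacing $\Lambda$ by $\Lambda+\mu I$ multiplies $U$ by $e^{-\mu}$. If $\|U\|=e^\mu>1$ in case (a), then Proposition IV.3 for the shifted system contradicts (12). If $\rho(U)=e^\mu>1$ in case (b), then Proposition IV.2 contradicts (12).

In case (c), we have $\Lambda=LI$ and $\rho(\bar S)\le\operatorname{gd}L$. If $L=0$, then $U=I$. Otherwise, (4) and (1) give $\|e^LU\|\le e^L$. ∎

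### B. Extremal Networks

Let $E_{ab}$ be the symmetric matrix with ones in positions $(a,b)$ and $(b,a)$ and zeros elsewhere. We allow $a=b$ and call these matrices *elementary*.

When the $\sigma_i$ are equal, equality in Lemma IV.1 requires $x_i^2+x_j^2$ to be the same at every contact. The most infected nodes should therefore meet the least infected ones, like the two streams of a countercurrent heat exchanger. The next lemma arranges this.

**Lemma IV.4.** Let $q>1$ and $r>\operatorname{gd}(\log q)$. There are positive multiples $S_1,\dots,S_\ell$ of elementary matrices such that the row sums of $\sum_jS_j$ are at most $r$, and $e^{S_\ell}\cdots e^{S_1}$ has a positive eigenvector with eigenvalue greater than $q$.

*Proof.* Let $m$ be even, $\Delta=(q^2-1)/m$, and $\xi_k=\sqrt{1+k\Delta}$ for $0\le k\le m$. Pair each $k<m$ with $k'=m-1-k$.

Along the flow $\dot\xi=\eta$, $\dot\eta=\xi$, the squares of both coordinates grow at the same rate $2\xi\eta$. The flow therefore carries $(\xi_k,\xi_{k'})$ to $(\xi_{k+1},\xi_{k'+1})$ in a time $s_k=s_{k'}\le\Delta/(2\xi_k\xi_{k'})$. Since $\xi_k^2+\xi_{k'}^2=1+q^2-\Delta$, as $m\to\infty$ we have
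$$\sum_{k<m}\frac{\Delta}{2\xi_k\xi_{k'}}\longrightarrow\int_1^{q^2}\frac{dz}{2\sqrt{z(1+q^2-z)}}=\operatorname{gd}(\log q).$$
Fix $m$ with $\sum_{k<m}s_k<r$. Then choose $N>m$ so large that $g=q^{1/(N-m)}$ satisfies
$$\sum_{k<m}s_k+m\log g\le r. \tag{13}$$

Index the coordinates by the integers modulo $N$. Define $u_k=\xi_k$ for $0\le k\le m$ and $u_k=qg^{m-k}$ for $m\le k\le N$. This is consistent, because $\xi_m=q$ and $u_N=1=u_0$. Let
$$P=\prod_{k<m}e^{(\log g)E_{kk}}\prod_{k<m/2}e^{s_kE_{kk'}} .$$
For $k<m$ we have $(Pu)_k=g\xi_{k+1}=gu_{k+1}$. For $m\le k<N$ we have $(Pu)_k=u_k=gu_{k+1}$. Thus $Pu=gQu$, where $Q$ is the cyclic shift $(Qu)_k=u_{k+1}$.

Each $P_j=Q^jPQ^{-j}$ is again a product of exponentials of positive multiples of elementary matrices, and $P_jQ^ju=gQ^{j+1}u$. Hence
$$P_{N-1}\cdots P_0\,u=g^Nu,\qquad g^N>q .$$
In this product, each coordinate takes each role $k$ exactly once. Every row sum of the sum of the exponents therefore equals the left side of (13). ∎

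*Completion of the proof of Theorem III.1.* If $r<\pi/2$, then by (1) the lemma applies to every $q\in(1,\sec r+\tan r)$. If $r\ge\pi/2$, it applies to every $q>1$. ∎

We now turn such products into unweighted temporal networks. Let $s_1E_1,\dots,s_\ell E_\ell$ be positive multiples of elementary $N\times N$ matrices. Fix a period $H$, a transmission rate $\beta$, and a diagonal matrix $D_0$ of $N$ recovery rates. Form $N$ groups of $M$ nodes each, with recovery rates given by $D_0$. The $j$th *phase* is defined as follows.

- If $E_j=E_{ab}$ with $a\ne b$, all pairs between groups $a$ and $b$ are in contact for time $s_j/(\beta M)$.
- If $E_j=E_{aa}$, all pairs within group $a$ are in contact for time $s_j/(\beta(M-1))$.

For large $M$, run the phases consecutively in an interval centered at $H/2$, with no other contacts, and repeat with period $H$. On vectors that are constant on groups, the integral of $\beta A(t)$ over phase $j$ acts exactly as $s_jE_j$.

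**Lemma IV.5.** Suppose that
$$G=e^{-HD_0/2}\,e^{s_\ell E_\ell}\cdots e^{s_1E_1}\,e^{-HD_0/2}$$
has a positive eigenvector $u$ with eigenvalue greater than one. Then these models, for all sufficiently large $M$, form a persistent sequence.

*Proof.* The vector $Y(t)\in[0,1]^N$ of infected fractions of the groups is a Markov chain with jumps of size $1/M$. A period consists of two idle stages and $\ell$ phases. Each idle stage lasts $H/2-O(1/M)$ and has drift $-D_0Y$. In phase $j$, rescale time so that the phase lasts $s_j$. The drift of $Y_a$ is then $(1-Y_a)(E_jY)_a+O(1/M)$, uniformly in $Y$. Let $\Psi$ be the composition of the flows of the limiting differential equations over one period.

We use the standard fluid-limit argument [13]. Every stage has bounded duration and total jump rate $O(M)$. By the exponential martingale inequality, the martingale part of $Y$ exceeds any fixed level with probability exponentially small in $M$. The drifts are Lipschitz, so Gronwall's inequality applies stage by stage. Hence, for each $\eta>0$, there is $c_1>0$ such that
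$$\Pr\bigl(\|Y(H)-\Psi(Y(0))\|_\infty>\eta\bigr)\le e^{-c_1M} \tag{14}$$
for all large $M$ and all initial states.

The limiting equations are cooperative on $[0,1]^N$, so $\Psi$ preserves order. Moreover, $\Psi$ is smooth, $\Psi(0)=0$, and its Jacobian at zero is $G$. We can therefore fix $\varepsilon,\eta>0$ with $\varepsilon u\le\mathbf 1$ and $\Psi(\varepsilon u)\ge\varepsilon u+\eta\mathbf 1$.

By (14), if $Y\ge\varepsilon u$ at the start of a period, then the same holds at its end with probability at least $1-e^{-c_1M}$. Put $n=NM$ and $c=c_1/(3N)$. A union bound over $\lceil e^{cn}/H\rceil$ periods proves persistence. ∎

*Proof of Theorem III.4.* For (a), take the matrices of Lemma IV.4 with $q=e^{\delta h}$, and set $H=h$ and $D_0=\delta I$. The row sums of $\beta W$ are at most $r$, and Lemma IV.5 applies.

For (b), fix $L_2>0$ and $\epsilon\in(0,1)$ with $(1-\epsilon)^2\kappa(L_2)>\tanh L_2$. Put $s=(1-\epsilon)\sqrt{\kappa(L_1)\kappa(L_2)}$. As $L_1\downarrow0$,
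$$\frac{\tanh^2s}{\tanh L_1\tanh L_2}\longrightarrow\frac{(1-\epsilon)^2\kappa(L_2)}{\tanh L_2}>1 .$$
Fix $L_1>0$ for which this ratio exceeds one. Use two groups with recovery rates $L_1/h$ and $L_2/h$, the period $H=2h$, and the single phase $2sE_{12}$.

The phase is split equally between two consecutive windows, so the record is stationary. The condition $C_{(1-\epsilon)\kappa}(W,0)$ holds with $v_i=\kappa(L_a)^{-1/2}$ on group $a$. The $2\times2$ matrix $G$ is positive, and
$$\begin{aligned}
\det(I-G)&=1-(e^{-2L_1}+e^{-2L_2})\cosh2s+e^{-2L_1-2L_2}\\
&=4e^{-L_1-L_2}\cosh L_1\cosh L_2\cosh^2s\,\bigl(\tanh L_1\tanh L_2-\tanh^2s\bigr)<0 .
\end{aligned}$$
Its Perron eigenvalue therefore exceeds one, and Lemma IV.5 applies. ∎

### C. Allocation Results

*Proof of Theorem III.6.* The left sides of (7a)–(7c) are convex. On the convex set defined by (7a), the right side of (7b) is an increasing concave function of a concave function, and hence concave. The problem is therefore convex.

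Constraints (7a) and (7b) express $C_{\tanh}(W_k,\gamma_k)$ with $v_i=e^{u_i^k}$. By Theorem III.3(a) and (7c), every realization satisfies
$$J(p)\le w^\top\Phi\,p(0)\le\|B^{1/2}w\|\,\|B^{-1/2}p(0)\|\prod_{k=1}^Ke^{-\gamma_kh}\le\bar J .$$
For the version with $\operatorname{gd}$, use Theorem III.3(c) instead. ∎

The comparison theorem needs one inequality in the easier direction discussed in [5]–[7]. We claim no novelty for it. Its proof is the logarithmic argument associated with the Donsker–Varadhan formula [14].

**Lemma IV.6.** For a stationary record, if one realization has $\rho(\Phi)\le e^{-\gamma T}$, then $C_{\mathrm{id}}(W,\gamma)$ holds.

*Proof.* Let $\mu$ be the largest eigenvalue of $X=B^{1/2}WB^{1/2}-hD$, and let $v\ge0$ be a corresponding unit eigenvector. Extend the realization with period $T$. Put $S=B^{1/2}AB^{1/2}$, and let $x>0$ solve $\dot x=(S-D)x$ with $x(0)=\mathbf 1$. Symmetry and the inequality of arithmetic and geometric means give
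$$\frac d{dt}\sum_iv_i^2\log x_i=\sum_{i,j}S_{ij}v_i^2\frac{x_j}{x_i}-v^\top Dv\ge v^\top(S-D)v .$$
Thus $\max_i\log x_i(mT)\ge mK\mu$ for every $m\ge1$. It follows that $\rho(\Phi)\ge e^{K\mu}$, and so $\mu\le-\gamma h$.

The matrix $X+\gamma hI$ is therefore negative semidefinite. Its diagonal entries show that $\delta_i\ge\gamma$. Being symmetric, it splits into irreducible diagonal blocks. Joining their Perron vectors gives $v'>0$ with $(X+\gamma hI)v'\le0$. The vector $B^{1/2}v'$ then satisfies (5) with $\kappa(L)=L$. ∎

*Proof of Theorem III.7.* Lemma IV.6 gives $L_i\ge0$ and a vector $v>0$ with $\beta_i(Wv)_i\le L_iv_i$. Multiplying by $\kappa(L_i)/L_i$ gives $C_\kappa(W,\gamma)$ for $(\beta',\delta)$. The two consequences follow from Theorem III.3.

For optimality, fix common rates $\beta,\delta$ with $h(\delta-\gamma)=L$. Let $\theta>\operatorname{gd}(L)/L$, and choose $r\in(\operatorname{gd}L,\theta L)$. Apply Lemma IV.4 with $q=e^L$, and build the associated network with period $h$ for the transmission rate $\theta\beta$. At the rates $(\theta\beta,\delta)$, this network has
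$$\rho(\Phi_1)>e^{L-\delta h}=e^{-\gamma h}.$$
Its record satisfies $\beta\rho(W)\le r/\theta<L$.

For each positive integer $\nu$, the network $A(\nu t)$ is another periodic realization of this record. At the rates $(\beta,\delta)$, its matrix $\Phi_1$ tends to $e^{\beta W-\delta hI}$ as $\nu\to\infty$, by the Lie product formula. The limit has spectral radius less than $e^{-\gamma h}$. Hence $(\beta,\delta)$ meets the hypothesis of the theorem, while $(\theta\beta,\delta)$ violates its conclusion. ∎

*Proof of Corollary III.8.* Since $\Phi\ge0$,
$$\rho(\Phi)\le\max_j\frac{(w^\top\Phi)_j}{w_j}\le\frac{w^\top\Phi\,p(0)}a\le e^{-\gamma T}.$$
Theorem III.7 gives (7a) and (7b) with all $\gamma_k=\gamma$. The left side of (7c) is then the logarithm of the stated bound. ∎

## V. NUMERICAL ILLUSTRATION

The table lists the factors in (8). Its last row is the factor obtained, for a common recovery rate, from the elementary bound $1/(1-r)$. All entries are evaluations of closed formulas.

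| $L$ | 0.1 | 0.2 | 0.5 | 1 | 3.111 | 31.11 |
|---|---|---|---|---|---|---|
| $\operatorname{gd}(L)/L$ | 0.998 | 0.993 | 0.961 | 0.866 | 0.476 | 0.050 |
| $\tanh(L)/L$ | 0.997 | 0.987 | 0.924 | 0.762 | 0.320 | 0.032 |
| $(1-e^{-L})/L$ | 0.952 | 0.906 | 0.787 | 0.632 | 0.307 | 0.032 |

Suppose that the contact totals are the same every day, that all mean infectious periods are at least five days, and that the target decay rate is nonnegative. Then $L_i\le0.2$. By Theorem III.7, reducing the transmission rates by less than $1.4\%$ makes up for the loss of all time stamps within the day, on any network. If the daily schedule repeats or the recovery rates are equal, less than $0.7\%$ suffices. At $L=0.2$, the elementary bound asks for more than $9\%$.

The experiment in [1] lies at the other end of the table. It aggregates one window of $31{,}110$ seconds, with recovery rates between $10^{-4}$ and $10^{-3}$ per second, so $\delta_ih$ ranges from $3.111$ to $31.11$. For a common recovery rate in this range, Theorem III.4 gives networks on which the epidemic persists although the transmission rate is below the aggregated threshold by a factor of about $2$ to $20$.

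## VI. CONCLUSIONS

We have determined the worst-case SIS threshold of undirected temporal networks with common rates in terms of the spectral radius of their window totals. For node-dependent rates, a concave correction of the static design condition gives a convex allocation certificate that holds for every ordering of the contacts. For stationary records, time stamps are worth only a second-order change of the transmission rates when performance is measured by the decay rate of the linear bound. The certificate also applies when the totals vary between windows, but we have not compared it with time-resolved allocations in that case.

## REFERENCES

[1] M. Ogura and J. Harada, "Resource allocation for containing epidemics from temporal network data," arXiv:1801.09753, 2018.

[2] V. M. Preciado, M. Zargham, C. Enyioha, A. Jadbabaie, and G. J. Pappas, "Optimal resource allocation for network protection against spreading processes," *IEEE Trans. Control Netw. Syst.*, vol. 1, 2014.

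[3] M. Ogura and V. M. Preciado, "Optimal containment of epidemics in temporal and adaptive networks," arXiv:1612.06832, 2016.

[4] V. L. J. Somers and I. R. Manchester, "Sparse resource allocation for spreading processes on temporal-switching networks," arXiv:2302.02079, 2023.

[5] L. Speidel, K. Klemm, V. M. Eguíluz, and N. Masuda, "Temporal interactions facilitate endemicity in the susceptible-infected-susceptible epidemic model," *New J. Phys.*, vol. 18, 073013, 2016.

[6] S. Liu, Y. Lou, R. Peng, and M. Zhou, "Monotonicity of the principal eigenvalue for a linear time-periodic parabolic operator," *Proc. Amer. Math. Soc.*, vol. 147, pp. 5291–5302, 2019.

[7] S. Liu, Y. Lou, and P. Song, "A new monotonicity for principal eigenvalues with applications to time-periodic patch models," *SIAM J. Appl. Math.*, vol. 82, 2022.

[8] E. Valdano, M. Re Fiorentin, C. Poletto, and V. Colizza, "Epidemic threshold in continuous-time evolving networks," *Phys. Rev. Lett.*, vol. 120, 068302, 2018.

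[9] E. Valdano, C. Poletto, and V. Colizza, "Infection propagator approach to compute epidemic thresholds on temporal networks: impact of immunity and of limited temporal resolution," *Eur. Phys. J. B*, vol. 88, 2015.

[10] A. J. Allen, C. Moore, and L. Hébert-Dufresne, "Compressing the chronology of a temporal network with graph commutators," arXiv:2205.11566, 2022.

[11] P. Monmarché, S. J. Schreiber, and É. Strickler, "Impacts of tempo and mode of environmental fluctuations on population growth: slow- and fast-limit approximations of Lyapunov exponents for periodic and random environments," arXiv:2408.11179, 2024.

[12] P. E. Paré, C. L. Beck, and A. Nedić, "Epidemic processes over time-varying networks," arXiv:1609.05128, 2016.

[13] R. W. R. Darling and J. R. Norris, "Differential equation approximations for Markov chains," *Probab. Surv.*, vol. 5, pp. 37–79, 2008.

[14] M. D. Donsker and S. R. S. Varadhan, "On a variational formula for the principal eigenvalue for operators with maximum principle," *Proc. Natl. Acad. Sci. USA*, vol. 72, pp. 780–783, 1975.
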